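# Exact Minimization of Clustering Objective Functions in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearest neighbor clustering (von Luxburg et al., 2008) avoids the NP-hardness of clustering by searching among polynomially many partitions, generated from $O(\log n)$ seed points. In exchange, it gives up the exact optimum. We show that adaptively chosen seeds retain it. If $n$ points lie in the unit ball of a Hilbert space and the $K$-th cluster lowers the optimal $K$-means objective by $\gamma$, then all optimal clusterings can be listed with $n^{O(K\log K/\gamma)}$ operations. The dimension is arbitrary, the clusters may overlap, and the optimum need not be unique. Consequently, $K$-means is almost surely solvable exactly in polynomial time on samples from every bounded distribution. With a fixed penalty per cluster, it is solvable exactly in polynomial time on every input in the unit ball. The results hold for all smooth and strongly convex losses, and they cover the normalized cut of dense positive semidefinite similarity graphs. For $K=2$ we give matching lower bounds on the order $1/\gamma$ of the exponent.

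## 1 General setup and notation

Many clustering objectives are NP-hard to minimize, already for two clusters. Von Luxburg et al. (2008) observed that this matters less when the data are a sample. One can then restrict the search to a class $\mathcal F_n$ of polynomial size and still approach the optimal value as $n\to\infty$. Their class need not contain the empirical minimizer, and with logarithmically many seeds its approximation error can decay very slowly. This leaves open whether the statistical setting removes the hardness of the optimization problem itself. We will construct a class of polynomial size which contains *every* empirical minimizer.

We consider objectives in which each cluster is represented by a center in a real Hilbert space $H$. Data point $i$ pays $\ell_i(x)$ if its center is $x$. For $K$-means, $\ell_i(x)=|x-X_i|^2$. Our notation is as follows:

| | |
|---|---|
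| $n,\ K$ | numbers of points and clusters, $2\le K\le n$ |
| $\ell_1,\dots,\ell_n:H\to\mathbb R$ | differentiable loss functions |
| $f:\{1,\dots,n\}\to\{1,\dots,K\}$ | a clustering; empty clusters are allowed |
| $\Phi_f(a)=\frac1n\sum_i\ell_i(a_{f(i)})$ | the cost of $f$ with centers $a\in H^K$ |
| $Q_n(f)=\min_a\Phi_f(a)$ | the empirical objective function |
| $Q^*_k$ | the minimum of $Q_n$ over clusterings with $k$ labels |

A clustering $g$ is *greedy for* $a$ if $\ell_i(a_{g(i)})=\min_k\ell_i(a_k)$ for all $i$.

An *operation* is an arithmetic operation, comparison or square root on real numbers, a sum, scalar multiple or inner product in $H$, or an evaluation of $\ell_i$ or $\nabla\ell_i$. In our kernel applications all vectors lie in the span of the $n$ feature vectors, so each operation can be carried out on the kernel matrix in polynomial time.

## 2 Main result: exact minimization in a general setting

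The first three conditions of the main theorem concern the individual losses. The fourth says that $K$ clusters are better than $K-1$.

**Theorem 1 (Exact minimization)** *Let $0<\mu\le L$, $R>0$ and $0<\gamma\le1$ be given, and put $\kappa=L/\mu$. Suppose that for all $i$ and all $x,y\in H$:*

1. *$\ell_i$ is strongly convex: $\langle\nabla\ell_i(x)-\nabla\ell_i(y),x-y\rangle\ge\mu|x-y|^2$.*
2. *$\ell_i$ is smooth: $|\nabla\ell_i(x)-\nabla\ell_i(y)|\le L|x-y|$.*
3. *The data are bounded: $|\nabla\ell_i(0)|\le\mu R$.*
4. *The last cluster is useful: $\gamma_K\ge\gamma$, where*
$$\gamma_k:=\frac{Q^*_{k-1}-Q^*_k}{LR^2/2}.$$

*Then a deterministic algorithm constructs a class $\mathcal F_n$ which contains every minimizer of $Q_n$. The size of $\mathcal F_n$ and the number of operations are at most*
$$n^{C\kappa^5K\log K/\gamma},$$
*where $C$ is an absolute constant.*

For $K$-means on points of norm at most $R$ we have $\mu=L=2$, and Condition (4) reads $Q^*_{K-1}-Q^*_K\ge\gamma R^2$. On samples from a fixed distribution this condition holds automatically.

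**Theorem 2 (Polynomial time on samples)** *Let $X_1,X_2,\dots$ be i.i.d. with an arbitrary law $\mathbb P$, let $H$ be separable, and let $\ell_i=\ell(X_i,\cdot)$. Suppose that all functions $\ell(x,\cdot)$ satisfy Conditions (1)–(3) with the same constants, and that $Q_n$ can be evaluated in polynomial time. Suppose also that the minimizer $z(x)$ of $\ell(x,\cdot)$ is measurable in $x$, and that $z(X_1)$ is not concentrated on fewer than $K$ points.*

*There is a deterministic algorithm, not depending on $\mathbb P$, which always returns a minimizer of $Q_n$. Almost surely it uses at most $n^{c}$ operations for all large $n$, where $c=c(\mathbb P,\ell,K)$ is a constant.*

The dependence on $\gamma$ in Theorem 1 has the right order.

**Theorem 3 (Optimality of the exponent)** *Consider $K$-means with $K=2$.*

*(a) For all integers $D\ge1$ and $N\ge2$ there are $n=2ND$ unit vectors with $\gamma_2\ge1/(3D)$ which have $(n/D)^D$ optimal clusterings.*

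*(b) The $k$-clique problem reduces in polynomial time to instances with $\gamma_2\ge1/(28(k+1))$. Hence a running time $T(\gamma)\cdot(\text{input size})^{O(1)}$ is impossible unless $\mathrm{FPT}=\mathrm W[1]$. An exponent $o(1/\gamma)$ would solve $k$-clique on $N$ vertices in time $T'(k)N^{o(k)}$.*

Let us compare with what is known for $K$-means. In $\mathbb R^d$ it can be solved in time $n^{O(Kd)}$ (Inaba et al., 1994). In unbounded dimension it is NP-hard for $K=2$ (Aloise et al., 2009), and Aman et al. (2024) solve that case in time $1.7297^n\operatorname{poly}(n,d)$. Approximation schemes such as that of Kumar et al. (2010) take time exponential in a power of $1/\varepsilon$, so they do not reach even the statistical accuracy $n^{-1/2}$ in polynomial time. Ostrovsky et al. (2012) and Awasthi et al. (2010) assume a multiplicative gap between $Q^*_{K-1}$ and $Q^*_K$, and also obtain approximation schemes.

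Exact polynomial algorithms in high dimension are known when the optimal partition survives perturbations (Ackerman and Ben-David, 2009; Angelidakis et al., 2017). They are also known when the clusters are separated well enough for a convex relaxation to be tight (Awasthi et al., 2015; for normalized cut, Ling and Strohmer, 2020). Some of these algorithms are polynomial in $K$ as well, which ours is not. Their hypotheses, however, do not cover general overlapping clusters; see Ben-David (2015) for a discussion. Closest in method is Bilu et al. (2013), who solve dense Max-Cut from $O(\log n)$ seeds under the assumption that every vertex has a margin. We assume no margin. Instead we prove that optimality forces a sufficient substitute.

## 3 Proof of Theorem 1

If we knew an optimal clustering, gradient descent would find its centers. We imitate this descent using the greedy clustering for the current centers. The two clusterings differ mainly on points which are cheap to move, and Section 3.1 shows that there are few such points. Their number shrinks in proportion to the current error. Therefore a constant number of seeds corrects the gradient in each round (Section 3.2), and $O(\log n)$ rounds determine all labels (Section 3.3).

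Fix a minimizer $f^*$ and write $Q^*=Q^*_K$. By Condition (4) no cluster of $f^*$ is empty. Let $p_k$ be the fraction of points in cluster $k$, let $F_k$ be the average of their losses, and let $\theta_k$ minimize $F_k$. The algorithm tries all of the at most $n^K$ possible vectors $p$, so we treat $p$ as known. Put
$$\|a\|^2=\sum_kp_k|a_k|^2,\qquad \sigma=\sqrt\gamma\,R,\qquad \Theta=\{x\in H:|x|\le R\}.$$

**Lemma 4** *All $\theta_k$ lie in $\Theta$, and $|\nabla\ell_i|\le2LR$ on $\Theta$. If $\|a-\theta\|\le r\le\sigma/4$, then*
$$\Phi_{f^*}(a)-Q^*\le\frac{Lr^2}2\qquad\text{and}\qquad|a_k-a_l|\ge\frac{\sigma}{2\sqrt{p_k}}\quad\text{for all }k\ne l.\tag{1}$$

*Proof.* Each $F_k$ satisfies Conditions (1)–(3), and $\nabla F_k(\theta_k)=0$. Thus $\mu|\theta_k|\le|\nabla F_k(0)|\le\mu R$. On $\Theta$ we have $|\nabla\ell_i|\le\mu R+LR$. Smoothness gives $F_k(x)-F_k(\theta_k)\le\frac L2|x-\theta_k|^2$, which implies the first part of (1).

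Assigning all points of cluster $k$ to $\theta_l$ shows that $Q^*_{K-1}\le Q^*+\frac L2p_k|\theta_k-\theta_l|^2$. By Condition (4),
$$p_k|\theta_k-\theta_l|^2\ge\sigma^2.$$
Hence $|a_k-\theta_k|\le r/\sqrt{p_k}\le|\theta_k-\theta_l|/4$, and the same holds with $k$ and $l$ exchanged. So $|a_k-a_l|\ge|\theta_k-\theta_l|/2\ge\sigma/(2\sqrt{p_k})$. □

### 3.1 Few points are cheap to move

The next lemma is the central step. It uses only Conditions (1) and (2).

**Lemma 5** *Let $a\in H^K$ and let $g$ be greedy for $a$. Every clustering $f$ satisfies*
$$\Big(\frac1n\sum_i|a_{f(i)}-a_{g(i)}|\Big)^2\le\frac{32KL}{\mu^2}\big(\Phi_f(a)-Q^*\big).$$

*Proof.* For each ordered pair $k\ne l$ let $T_{kl}=\{i:g(i)=k,\ f(i)=l\}$, and let $\xi_{kl}\in\{0,1\}$ be independent fair coins. Let $h$ be the clustering which agrees with $f$ on the sets $T_{kl}$ with $\xi_{kl}=1$, and with $g$ elsewhere. Since $g$ is greedy, $\Phi_h(a)\le\Phi_f(a)$.

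Put $P_k=(|g^{-1}(k)|+|f^{-1}(k)|)/n$, so that $\sum_kP_k=2$. Labels with $P_k=0$ are omitted below. The function $\frac1n\sum_{h(i)=k}\ell_i$ is $LP_k$-smooth. If $G_k$ is its gradient at $a_k$, one gradient step lowers it by at least $|G_k|^2/(2LP_k)$. The total cost cannot fall below $Q^*$, so for every outcome of the coins
$$\sum_k\frac{|G_k|^2}{P_k}\le2L\big(\Phi_f(a)-Q^*\big).\tag{2}$$

Define
$$U_{kl}=\frac1n\sum_{i\in T_{kl}}\nabla\ell_i(a_k),\qquad U'_{kl}=\frac1n\sum_{i\in T_{kl}}\nabla\ell_i(a_l).$$
Then $G_k$ equals a fixed vector plus $\sum_{l\ne k}(\xi_{lk}U'_{lk}-\xi_{kl}U_{kl})$. Its second moment is at least its variance, which is $\frac14\sum_{l\ne k}(|U_{kl}|^2+|U'_{lk}|^2)$. Taking expectations in (2) gives
$$\sum_{k\ne l}\Big(\frac{|U_{kl}|^2}{P_k}+\frac{|U'_{kl}|^2}{P_l}\Big)\le8L\big(\Phi_f(a)-Q^*\big).$$
On the other hand, strong convexity gives
$$\langle U_{kl}-U'_{kl},a_k-a_l\rangle\ge\mu\frac{|T_{kl}|}{n}|a_k-a_l|^2.$$
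We combine these bounds by the Cauchy–Schwarz inequality, using $\sum_{k\ne l}(P_k+P_l)\le4K$:
$$\mu\sum_{k\ne l}\frac{|T_{kl}|}n|a_k-a_l|\le\sum_{k\ne l}\big(|U_{kl}|+|U'_{kl}|\big)\le\sqrt{4K\cdot8L(\Phi_f(a)-Q^*)}.\qquad\square$$

**Remark** *For $K$-means, take $a=\theta$ and $g=f^*$. The lemma shows that at most a fraction $32Kt/\min_{k\ne l}|\theta_k-\theta_l|$ of the points lie within distance $t$ of a bisector between their own center and another one. A linear bound of this type, with a small constant, is an assumption in Levrard (2015). Moving a single point gives the thin empty strip studied by Telgarsky and Vattani (2010). The principle that stability under collective moves limits the number of nearly undecided sites is familiar from spin glasses (Palmer and Pond, 1979).*

### 3.2 One round of seeds

Throughout this subsection let $a\in\Theta^K$ satisfy $\|a-\theta\|\le r$, where $0<r\le\sigma/4$. Let $g$ be greedy for $a$, with ties broken by a fixed rule. Put
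$$\Delta=Lr^2/2,\qquad B=4\kappa\sqrt K\,r,$$
so that $B^2=32KL\Delta/\mu^2$.

A *move* is a pair $(i,l)$ with $l\ne g(i)$. The moves of a clustering $f$ are the pairs $(i,f(i))$ with $f(i)\neq g(i)$, and $\sum_f$ denotes summation over them. Each move has a length, a mass and a price per unit mass:
$$\lambda_{il}=|a_l-a_{g(i)}|,\qquad\nu_{il}=\frac{\lambda_{il}}{nB},\qquad u_{il}=\frac{\ell_i(a_l)-\ell_i(a_{g(i)})}{n\Delta\,\nu_{il}}\ge0.$$
The lengths are positive by (1).

We have $\sum_f\nu u=(\Phi_f(a)-\Phi_g(a))/\Delta$ and $Q^*\le\Phi_g(a)\le\Phi_{f^*}(a)\le Q^*+\Delta$. Together with Lemma 5 this gives
$$\sum\nolimits_{f^*}\nu\le1,\qquad\sum\nolimits_{f^*}\nu u\le1,\qquad\Big(\sum\nolimits_f\nu\Big)^2\le1+\sum\nolimits_f\nu u\quad\text{for every }f.\tag{3}$$

Seeds will be drawn with the weights
$$\pi_{il}=\frac{\nu_{il}}{4K(1+u_{il})^2},$$
which can be computed without knowing $f^*$.

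**Lemma 6** *The weights $\pi_{il}$ sum to at most $1/2$.*

*Proof.* Fix $l$ and $v\ge0$, and let $N(v)$ be the total mass of the moves $(i,l)$ with $u_{il}\le v$. Apply (3) to the clustering which makes exactly these moves. We obtain $N(v)^2\le1+vN(v)$, and hence $N(v)\le1+v$. Therefore
$$\sum_{i:\,g(i)\neq l}\frac{\nu_{il}}{(1+u_{il})^2}=\int_0^\infty\frac{2N(v)}{(1+v)^3}\,dv\le2.$$
Now sum over $l$. □

We add an empty move $\circ$ with price $u_\circ=0$ and give it the remaining probability $\pi_\circ\ge1/2$.

**Proposition 7 (Reduction of the error)** *Let $q=\lceil10^6K\kappa^4/\gamma\rceil$. From $a$, $p$ and $r$ one can compute, with $(nK)^{O(q)}$ operations, at most $2(100K)^q$ elements of $\Theta^K$. One of them, $a'$, satisfies*
$$\|a'-\theta\|\le\Big(1-\frac1{4\kappa}\Big)r.$$

*Proof.* For a clustering $f$ define $S_f\in H^K$ by
$$(S_f)_k=a_k-\frac1{Lnp_k}\sum_{f(i)=k}\nabla\ell_i(a_k).$$

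*The ideal step.* We have $(S_{f^*})_k=a_k-\nabla F_k(a_k)/L$. Since $F_k$ is convex and $L$-smooth, its gradient is co-coercive:
$$|\nabla F_k(a_k)|^2\le L\langle\nabla F_k(a_k),a_k-\theta_k\rangle.$$
Expanding the square and using strong convexity gives $|(S_{f^*})_k-\theta_k|^2\le(1-1/\kappa)|a_k-\theta_k|^2$. Thus
$$\|S_{f^*}-\theta\|\le\Big(1-\frac1{2\kappa}\Big)r.\tag{4}$$

*Approximation by seeds.* For a move $(i,l)$ with $g(i)=k$, let $V_{il}\in H^K$ have component $\nabla\ell_i(a_k)/(Lp_k)$ at $k$, component $-\nabla\ell_i(a_l)/(Lp_l)$ at $l$, and zeros elsewhere. Then $S_{f^*}=S_g+\frac1n\sum_{f^*}V$. By Lemma 4,
$$\|V_{il}\|^2\le4R^2\Big(\frac1{p_k}+\frac1{p_l}\Big)\le\frac{32\lambda_{il}^2}{\gamma}.$$
Put $Y_{il}=BV_{il}/\lambda_{il}$ and $Y_\circ=0$. These vectors satisfy $\|Y\|^2\le512K\kappa^2r^2/\gamma$. For a sequence $s=(s_1,\dots,s_q)$ of moves define
$$\widehat S(s)=S_g+\frac1q\sum_{j=1}^qY_{s_j}.$$
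Let $\varepsilon=r/(20\kappa)$. Call $s$ *good* if
$$\|\widehat S(s)-S_{f^*}\|\le\varepsilon\qquad\text{and}\qquad\sum_ju_{s_j}\le4q.$$

We use Maurey's sampling argument (Pisier, 1981), followed by a change of measure. Let $\nu^*$ give probability $\nu_{il}$ to each move of $f^*$ and the remaining probability to $\circ$. This is possible by (3). If the $s_j$ are independent with law $\nu^*$, then $\widehat S$ has mean $S_{f^*}$ and
$$\mathbb E\|\widehat S-S_{f^*}\|^2\le\frac{512K\kappa^2r^2}{\gamma q}\le\frac{\varepsilon^2}4,\qquad\mathbb E\sum_ju_{s_j}\le q.$$
By Markov's inequality, $s$ is good with probability at least $1/2$.

Every move, including $\circ$, satisfies $\pi\ge\nu^*/(4K(1+u)^2)$. For a good sequence, the inequality of arithmetic and geometric means gives $\prod_j(1+u_{s_j})\le5^q$. Hence
$$\pi^{\otimes q}(s\text{ is good})\ge\omega:=\tfrac12(100K)^{-q}.$$

*A short list.* Enumerate all sequences $s$; there are at most $(nK)^q$. Call an outcome $\widehat S(s)$ *popular* if, under $\pi^{\otimes q}$, the vector $\widehat S$ falls within distance $2\varepsilon$ of it with probability at least $\omega$. Choose a maximal set of popular outcomes with pairwise distances greater than $4\varepsilon$. The balls of radius $2\varepsilon$ around them are disjoint, so there are at most $1/\omega$ of them.

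The outcome of every good sequence is popular. Therefore one of the chosen vectors is within $5\varepsilon=r/(4\kappa)$ of $S_{f^*}$. Finally, project all components of the chosen vectors onto $\Theta$. This does not increase the distance to $\theta$, and the claim follows from (4). □

The procedure uses only $a$, $p$ and $r$, so it can be run on any input. If some length is zero or the conclusion of Lemma 6 fails, it returns the empty list. The bounds on its running time and output size then hold for every input.

### 3.3 Initialization and termination

The starting point comes from the usual analysis of stochastic gradient descent (Nemirovski et al., 2009).

**Lemma 8** *Let $M=64K\kappa^2/\gamma$. From $p$ one can compute at most $n^M$ elements of $\Theta^K$, one of which satisfies $\|a-\theta\|\le\sigma/4$.*

*Proof.* Fix $k$ and put $A=4\kappa^2R^2$. Let $x_1=0$, and let $x_{j+1}$ be the projection onto $\Theta$ of
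$$x_j-\frac{\nabla\ell_{i_j}(x_j)}{\mu(j+1)}.$$
Write $e_j=|x_j-\theta_k|^2$. By averaging over cluster $k$, the index $i_j$ can be chosen so that $\langle\nabla\ell_{i_j}(x_j),x_j-\theta_k\rangle\ge\mu e_j$. Then
$$e_{j+1}\le\frac{j-1}{j+1}\,e_j+\frac A{(j+1)^2}.$$
As $e_1\le A$, induction gives $e_j\le A/j$.

Take $a_k=x_{\lceil p_kM\rceil}$. Then $\|a-\theta\|^2\le KA/M=\sigma^2/16$. All clusters together use at most $M$ indices, and we enumerate all choices of them. □

*Proof of Theorem 1.* If $\kappa>n$, listing all $K^n$ clusterings meets the bound. So assume $\kappa\le n$, and put
$$r_j=\frac\sigma4\Big(1-\frac1{4\kappa}\Big)^j,\qquad J=\big\lfloor4\kappa\log(2\kappa\sqrt K\,n)\big\rfloor+1.$$
For every $p$, start with the list of Lemma 8. For $j=0,\dots,J-1$, replace each element by the list of Proposition 7 with $r=r_j$. Let $\mathcal F_n$ consist of one greedy clustering for each final element.

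For the correct $p$, some final element $a$ satisfies $\|a-\theta\|\le r_J$. If $g$ is greedy for $a$, Lemmas 4 and 5 give
$$\frac1n\sum_i|a_{f^*(i)}-a_{g(i)}|\le4\kappa\sqrt K\,r_J<\frac\sigma{2n}.$$
By (1), a single index with $g(i)\ne f^*(i)$ would contribute at least $\sigma/(2n)$ to the left side. Hence $g=f^*$. Since $f^*$ was arbitrary, $\mathcal F_n$ contains all minimizers.

Finally, as $\kappa,K\le n$,
$$|\mathcal F_n|\le n^{K+M}\big(2(100K)^q\big)^J\le n^{O(\kappa^5K\log K/\gamma)}.$$
Each call of Proposition 7 costs $n^{O(q)}$ operations, so the running time obeys a bound of the same form. □

**Remark** *Each candidate is determined by $p$ and at most $M+qJ$ seeds. For fixed $K$, $\kappa$ and $\gamma$ these are $O(\log n)$ seeds, as in nearest neighbor clustering. The constants are large, and the algorithm is not meant for practical use in this form.*

## 4 Applications

Two general facts prepare the applications. First, the algorithm need not be told $\gamma$.

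**Proposition 9 (Unknown gap)** *Assume Conditions (1)–(3), and suppose that $Q_n$ can be evaluated in polynomial time. There is an algorithm which always returns a minimizer of $Q_n$. If $\gamma_*=\min_{2\le k\le K}\gamma_k$ is positive, it uses $n^{O(\kappa^5K\log K/\gamma_*)}$ operations.*

*Proof.* Strong convexity gives $\ell_i(0)-\min\ell_i\le|\nabla\ell_i(0)|^2/(2\mu)\le\mu R^2/2$. Therefore
$$\gamma_2+\dots+\gamma_n\le1.\tag{5}$$
The value $Q_1^*$ is obtained by one evaluation. Given $Q^*_{k-1}$, run the algorithm of Theorem 1 with $k$ clusters for $\gamma=1,\frac12,\frac14,\dots$. Stop when its list contains a clustering with
$$Q_n(f)\le Q^*_{k-1}-\gamma LR^2/2.$$
Such a clustering certifies Condition (4), so the best member of the list is optimal. This happens at the latest when $\gamma\le\gamma_k$. If $\gamma$ falls below $1/n$ first, use exhaustive search, which is then within the stated bound. □

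Second, the gaps are bounded below as soon as the data occupy $K$ different places.

**Lemma 10 (Condition (4) of Theorem 1)** *Assume Conditions (1) and (2), and let $z_i$ minimize $\ell_i$. Let $y_1,\dots,y_K\in H$ have pairwise distances at least $\rho$. Suppose that each $y_j$ has at least $\alpha n$ of the $z_i$ within distance $\rho/(10\sqrt\kappa)$. Then*
$$Q^*_{k-1}-Q^*_k\ge\alpha\mu\rho^2/14\qquad\text{for }2\le k\le K.$$

*Proof.* Take optimal centers for $k-1$ clusters. Each is at distance less than $\rho/2$ from at most one $y_j$. So some $y_j$ is at distance at least $\rho/2$ from all of them. If $z_i$ is within $\rho/(10\sqrt\kappa)$ of this $y_j$, then point $i$ pays at least $\ell_i(z_i)+\frac\mu2(0.4\rho)^2$. At $y_j$ it would pay at most $\ell_i(z_i)+\mu\rho^2/200$. Adding $y_j$ as a center saves at least $0.075\,\alpha\mu\rho^2$. □

*Proof of Theorem 2.* Choose distinct points $y_1,\dots,y_K$ in the support of $z(X_1)$, and let $\rho$ be their smallest distance. The balls in Lemma 10 have positive probabilities. Let $2\alpha$ be the smallest of them. By the strong law of large numbers, the lemma almost surely applies for all large $n$. Now use Proposition 9. □

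### 4.1 Normalized cut

Let $s(x,y)=\langle\varphi(x),\varphi(y)\rangle$ be a nonnegative, positive semidefinite similarity. Here $\varphi$ is a measurable map into the unit ball of a separable Hilbert space. For a partition of the data into nonempty sets $C_1,\dots,C_K$, put
$$\operatorname{Ncut}_n=\sum_k\frac{\sum_{i\in C_k,\,j\notin C_k}s(X_i,X_j)}{\sum_{i\in C_k}\sum_{j=1}^ns(X_i,X_j)}.$$
Let $N^*_K$ be its minimum, and let $w_i=\frac1n\sum_js(X_i,X_j)$ be the normalized degrees.

**Theorem 11 (Exact normalized cut)**

*(a) Suppose that all $w_i\ge s_0>0$ and that $N^*_K\le N^*_{K-1}+1-\eta$, where $\eta>0$. Then all minimizers of $\operatorname{Ncut}_n$ can be listed with $n^{O(K\log K/(s_0^7\eta))}$ operations. For $K=2$ the second condition is simply $N_2^*\le1-\eta$.*

*(b) Let the $X_i$ be i.i.d. and let $s\ge s_0>0$. Suppose that $\varphi(X_1)$ is not concentrated on fewer than $K$ lines through the origin. Then, almost surely, $\operatorname{Ncut}_n$ is minimized exactly in polynomial time for all large $n$.*

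*Proof.* We use the equivalence with weighted kernel $K$-means (Dhillon et al., 2007). The losses
$$\ell_i(x)=w_i|x|^2-2\langle\varphi(X_i),x\rangle$$
satisfy Conditions (1)–(3) with $\mu=2s_0$, $L=2$ and $R=1/s_0$. Minimizing over the centers gives
$$Q_n(f)=-\sum_k\frac{|\sum_{i\in C_k}\varphi(X_i)|^2}{n\sum_{i\in C_k}w_i}=\operatorname{Ncut}_n(f)-K.$$
Splitting a cluster never increases $Q_n$, so $Q^*_k=N^*_k-k$. Part (a) is now Theorem 1 with $\gamma=s_0^2\eta$.

For (b), put $z(x)=\varphi(x)/\langle\varphi(x),\mathbb E\varphi(X_1)\rangle$. The minimizer of $\ell_i$ is $z_i=\varphi(X_i)/w_i$. By the strong law of large numbers in Hilbert space,
$$\max_{i\le n}|z_i-z(X_i)|\le s_0^{-2}\Big|\frac1n\sum_j\varphi(X_j)-\mathbb E\varphi(X_1)\Big|\to0$$
almost surely. The support of $z(X_1)$ has at least $K$ points. We conclude as in the proof of Theorem 2, applying the law of large numbers to balls of half the radius. □

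**Remark** *The similarity need not be continuous, and the data space need not have a finite dimension. In particular, (b) applies to the Gaussian similarity of any fixed bandwidth, for every bounded distribution on a separable Hilbert space with at least $K$ support points. Von Luxburg et al. (2008) omit the terms $i=j$ from the volumes. This changes $\operatorname{Ncut}_n$ by at most $K/(ns_0)$; our exactness statement refers to the definition above.*

### 4.2 The $K$-means objective

Let $\operatorname{WSS}_n(f)$ be the mean squared distance of the points $X_i\in H$ to the means of their clusters.

**Theorem 12 (Exact $K$-means)**

*(a) If $|X_i|\le R$ for all $i$ and $Q^*_{K-1}-Q^*_K\ge\gamma R^2$, all minimizers of $\operatorname{WSS}_n$ can be listed with $n^{O(K\log K/\gamma)}$ operations.*

*(b) For every distribution with bounded support in a separable Hilbert space, almost surely $\operatorname{WSS}_n$ is minimized exactly in polynomial time for all large $n$.*

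*Proof.* Apply Theorems 1 and 2 to $\ell_i(x)=|x-X_i|^2$. If the support has fewer than $K$ points, grouping equal points is optimal. □

**Remark** *This includes kernel $K$-means with any bounded measurable feature map into a separable space. The empirical minimizer has expected excess risk $O(KR^2/\sqrt n)$ (Biau et al., 2008). By (b), the estimator which attains this rate is computable in polynomial time on large samples from any fixed bounded distribution.*

### 4.3 Bregman clustering and mixtures of regressions

Let $\psi$ be $\mu$-strongly convex and $L$-smooth. The losses $\ell_i(x)=\psi(x)-\langle X_i,x\rangle$ give Bregman clustering for the conjugate of $\psi$ (Banerjee et al., 2005). They satisfy Conditions (1)–(3) with $R=\max_i|X_i-\nabla\psi(0)|/\mu$.

For labeled data with $|X_i|\le1$ and $|y_i|\le1$, the losses
$$\ell_i(x)=\tfrac12(y_i-\langle X_i,x\rangle)^2+\tfrac\mu2|x|^2$$
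give a mixture of $K$ ridge regressions. They satisfy the conditions with $L=\mu+1$ and $R=1/\mu$. So Theorems 1 and 2 apply to both problems in any dimension.

### 4.4 A penalty for the number of clusters

If the number of clusters is chosen by a penalty, as in the DP-means objective of Kulis and Jordan (2012), no gap has to be assumed. Let $K(f)$ be the number of nonempty clusters of $f$.

**Theorem 13 (Penalized objectives)** *Assume Conditions (1)–(3), let $0<\gamma\le1$, and suppose that $Q_n$ can be evaluated in polynomial time. On every input, all partitions which minimize*
$$Q_n(f)+\tfrac12\gamma LR^2\,K(f)$$
*can be listed with $n^{O(\kappa^5\gamma^{-2}\log(2/\gamma))}$ operations.*

*Proof.* Let a minimizer have $K\ge2$ clusters. It then has $Q_n(f)=Q^*_K$. Comparison with $K-1$ clusters gives $\gamma_K\ge\gamma$. Comparison with one cluster, together with (5), gives $(K-1)\gamma\le1$. So it suffices to apply Theorem 1 for all $2\le K\le\min(n,1+1/\gamma)$ and to add the partition with one cluster. □

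## 5 Lower bounds

In this section the objective is $\operatorname{WSS}_n$ with $K=2$.

### 5.1 Proof of Theorem 3

Take $D$ mutually orthogonal planes, and in each the vertices of a regular $2N$-gon on the unit circle. Call these $n_0=2ND$ points the *base*. A *halving* is a subset which consists of $N$ consecutive vertices of each polygon. Put
$$\tau=\sin\frac{\pi}{2N}\ge\frac1N,\qquad b^*=\frac1{D\tau^2N^2}\ge\frac4{\pi^2D}.$$

**Lemma 14** *For a subset $S$ of the base, let $b(S)$ be the amount by which splitting into $S$ and its complement lowers the objective. Every halving has $b(S)=b^*$. Every other subset has $b(S)\le(1-D^{-2}N^{-3})\,b^*$.*

*Proof.* Trivial subsets have $b(S)=0$, so let $S$ be nontrivial. Let $S_j$ be its part in polygon $j$. Put $p_j=|S_j|/(2N)$, and let $p$ be the average of the $p_j$. Define
$$y_j=\tau^2\Big|\sum_{x\in S_j}x\Big|^2,\qquad h_j=4p_j(1-p_j).$$
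For a given size, the sum is longest for consecutive vertices. Hence $y_j\le\sin^2(\pi p_j)\le h_j^2\le h_j$.

The base has mean zero, so $b(S)=|\sum_{x\in S}x|^2/(n_0^2\,p(1-p))$. Equivalently,
$$\frac{b(S)}{b^*}=\frac{\frac1D\sum_jy_j}{4p(1-p)}.$$
This equals $1$ for a halving. In general,
$$4p(1-p)-\frac1D\sum_jy_j=\frac4D\sum_j(p_j-p)^2+\frac1D\sum_j(h_j-y_j).\tag{6}$$
The right side is nonnegative and $4p(1-p)\le1$, so (6) is a lower bound for $1-b(S)/b^*$.

If the $p_j$ are not all equal, the first term on the right of (6) is at least $D^{-2}N^{-2}$. If they are all equal but different from $1/2$, then $h_j-y_j\ge h_j(1-h_j)\ge N^{-3}$.

It remains to treat the case where all $p_j=1/2$ and some $S_j$ is not consecutive. Project polygon $j$ onto the direction of $\sum_{S_j}x$, or onto any direction in its plane if this sum vanishes. Order the vertices so that their projections satisfy $v_1\ge\dots\ge v_{2N}$ and vertices $t$ and $2N+1-t$ are antipodal. Then $v_N\ge0$ and $v_{N-1}\ge\tau$.

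Both $\{1,\dots,N\}$ and $\{1,\dots,N-1,N+1\}$ are consecutive on the polygon. So $S_j$ omits one of the first $N-1$ vertices or contains one of the last $N-1$. In either case $|\sum_{S_j}x|\le1/\tau-\tau$, and hence $h_j-y_j\ge\tau^2\ge N^{-2}$. □

There are $(2N)^D$ halvings, which proves part (a) of Theorem 3.

For part (b), take a graph on $\{1,\dots,N\}$ with at least one edge, and let $2\le k\le N$. Use $D=k+1$ planes, numbered $0,\dots,k$. The cluster means of a halving are $\pm\beta v$, where
$$\beta=\frac1{\tau ND},\qquad v=\sum_{j=0}^ke_j(t_j),\qquad t_j\in\mathbb Z_{2N}.$$
Here the $e_j(t)$ are $2N$ equally spaced unit vectors in plane $j$, and every choice of the $t_j$ occurs.

Put $\eta=1-\cos(\pi/N)\ge2/N^2$. For all $1\le i<j\le k$ and every ordered pair $(t,t')$ of adjacent vertices, create the two *extra points*
$$e_i(t)+e_j(t')+2e_0(0),\qquad e_i(t)+e_j(t')-(2-\eta)e_0(0).$$
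If this gives $m$ pairs, add $M_0=\lceil8m/\eta\rceil$ copies of $e_0(0)$ as further extra points. The instance consists of the extra points and $M$ copies of the base. Below, "poly" denotes a quantity bounded by a fixed power of $N$, independently of $M$.

With centers $\pm\beta v$, the sum of squared distances of the extra points to their nearest centers is a constant minus $2\beta\Psi(v)$, where $\Psi(v)=\sum_{x\text{ extra}}|\langle x,v\rangle|$. Suppose that $t_0=0$. A pair of extra points then contributes $|y+2|+|y-2+\eta|$, where $y=\langle e_i(t)+e_j(t'),v\rangle$. We have $y=2$ if $(t_i,t_j)=(t,t')$, and $-2\le y\le2-\eta$ otherwise. Thus
$$\Psi(v)=M_0+m(4-\eta)+2\eta\,\#\{1\le i<j\le k:\ t_i,t_j\text{ are adjacent vertices}\}.$$
The case $t_0=N$ reduces to this one on replacing $v$ by $-v$. For all other $t_0$ we have $\Psi(v)\le M_0(1-\eta)+8m\le M_0$.

Let $Z$ be the smallest cost of the extra points over all $v$; note that $Z\le\text{poly}$. We have shown that $Z$ takes a known value if the graph has a $k$-clique, and is larger by at least $4\beta\eta$ otherwise.

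Let $U=n_0(1-b^*)$ be the optimal sum of squares of one copy of the base. The optimal sum of squares $nQ_2^*$ of the whole instance is at most $MU+Z$. Take optimal centers, and assign each base point to its nearest center, treating all copies alike. By Lemma 14 this partition is a halving once $M$ is a large enough power of $N$.

By the bias–variance decomposition, the optimal centers are then within $\sqrt{Z/M}$ of the means $\pm\beta v$ of that halving. Therefore
$$MU+Z-\text{poly}/\sqrt M\ \le\ nQ^*_2\ \le\ MU+Z.$$
For a polynomially large $M$, the value $Q^*_2$ thus decides whether there is a $k$-clique.

Moreover, $n(Q_1^*-Q_2^*)\ge Mn_0b^*-Z$, so $Q_1^*-Q_2^*\ge1/(3D)$ for such $M$. All points have squared norm at most $6$. Rounding the coordinates to inverse polynomial precision preserves the decision, and leaves $Q_1^*-Q_2^*\ge1/(4D)$ and $R^2\le7$. Since $k$-clique is W[1]-complete (Downey and Fellows, 1995), this proves (b). □

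### 5.2 Bounded data and size constraints

Two natural extensions of Theorem 1 fail unless P = NP. The radius $R$ cannot be replaced by the root mean square norm of the data. Nor can one impose arbitrary lower bounds on the cluster sizes, the type of constraint used by von Luxburg et al. (2008).

**Proposition 15** *Minimizing $\operatorname{WSS}_n$ with $K=2$ is NP-hard in each of the following cases:*

*(a) on instances with $Q^*_2\le\varepsilon Q^*_1$, for any fixed $\varepsilon>0$;*

*(b) on instances with $\gamma_2\ge1/2$, if both clusters must contain at least $n/2$ points.*

*Proof.* Take a graph on an even number $N$ of vertices and orient its edges arbitrarily. Let $x_v$ be the signed incidence vector of vertex $v$. Then $\sum_vx_v=0$, $|x_v|^2\le N$ and $|\sum_{v\in S}x_v|^2=\operatorname{cut}(S)$. Add $M$ copies of each of $\pm\beta e$, where $e$ is a unit vector orthogonal to all $x_v$. We take $\beta=1/(2N)$ in (a) and $\beta=\sqrt N$ in (b), padding the graph with isolated vertices so that $N$ is a square. Let $M$ be a large power of $N$.

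The centers $\pm\beta e$ give a feasible solution with sum of squares $Z=\sum_v(|x_v|^2+\beta^2)$. So the optimal centers are within $\sqrt{Z/M}$ of $\pm\beta e$. The points $x_v$ then cost at least $Z-\text{poly}/\sqrt M$, however they are assigned. A copy of $\pm\beta e$ assigned to the opposite center would cost at least $\beta^2$. Hence this does not occur in an optimal solution.

Let $S$ be the set of vertices which join $+\beta e$, and put $t=|S|$. Using $M^2/(M+t)=M-t+t^2/(M+t)$, we find that the sum of squares is a constant minus
$$\frac{\beta^2t^2+\operatorname{cut}(S)}{M+t}+\frac{\beta^2(N-t)^2+\operatorname{cut}(S)}{M+N-t}=\frac{\beta^2(t^2+(N-t)^2)+2\operatorname{cut}(S)}M\pm\frac{\text{poly}}{M^2}.$$

In (a) we have $\beta^2(t^2+(N-t)^2)\le1/4$, so an optimal $S$ is a maximum cut. Also $Q_2^*/Q_1^*\le\text{poly}/M$.

In (b) the constraint forces $t=N/2$, so an optimal $S$ is a maximum bisection. Here $R=\beta$ and $\gamma_2\ge1-\text{poly}/M$.

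Maximum cut is NP-hard (Garey et al., 1976), and it reduces to maximum bisection by adding isolated vertices. □
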